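# The cost of outliers for particle filters with and without rejection control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether rejection control changes the rate at which the cost of a particle filter grows with the number $T$ of measurements. We answer this for the linear Gaussian model with outliers on which Kudlicka, Murray, Schön and Lindsten tested their unbiased marginal likelihood estimator. With their parameters, the bootstrap particle filter needs $T^{2.81\ldots}$ particles, and thus $T^{3.81\ldots}$ propagations, to keep its estimate accurate along the record. Rejection control with suitable thresholds needs $T^{1+o(1)}$ particles and $T^{2.87\ldots}$ propagations, and this exponent is optimal. A constant threshold needs $T^{4.50\ldots}$ propagations. For general parameters we find the exact exponent of the bootstrap filter, with a constant or a varying number of particles, and give upper and lower bounds for rejection control.

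**Index Terms:** Particle filters, partial rejection control, outliers, marginal likelihood, computational cost

## 1. INTRODUCTION

An outlier leaves most particles of a particle filter with negligible weights. *Rejection control*, due to Liu et al. [1] and combined with resampling by Peters et al. [2], replaces such particles by fresh ones. Kudlicka et al. [3] equipped this filter with an unbiased estimator of the marginal likelihood. On data with outliers they found it two to four times more efficient than the bootstrap filter. Sherlock et al. [4] report similar gains for a related filter. These experiments do not show how the gain depends on the length $T$ of the record.

Under strong mixing, a number of particles proportional to $T$ suffices [5, 6]. For noncompact models, Lindsten et al. [7] obtained nearly linear scaling for particle Gibbs when the data come from the model. Douc et al. [8] allow misspecification, but study the asymptotic variance of the filter. The tail of the density ratio determines the sample size of a single importance sampling step [9], and Golowich et al. [10] use such tails in sufficient conditions for sequential Monte Carlo. Allocating particles over time to minimize the variance is studied in [11, 12].

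Our contribution is a set of matching upper and lower bounds on the cost under outliers. To our knowledge they are the first exact cost exponents for a particle filter under such misspecification. They show that rejection control can save almost a factor $T$, and that it can also lose a power of $T$.

## 2. BACKGROUND

### 2.1. State space model with outliers

The filter uses the model
$$x_t\sim\mathcal N(ax_{t-1},q),\qquad y_t\sim\mathcal N(x_t,r),$$
with $0<a<1$ and $q,r>0$. Let $S>0$ solve $S=a^2Sr/(S+r)+q$, and put $K=S/(S+r)$ and $\lambda=a(1-K)$. We take $x_0\sim\mathcal N(0,(1-K)S)$, so that the Kalman filter is in steady state.

The predictive density of $x_t$ is then $\eta_t=\mathcal N(\mu_t,S)$, where $\mu_1=0$, $\mu_{t+1}=a(\mu_t+Ke_t)$ and $e_t=y_t-\mu_t$. We write $\hat\eta_t$ for the filtering density, $g_t(x)=p(y_t|x_t=x)$ and $Z_t=p(y_{1:t})$. Given $y_{1:s+k}$, the state $x_s$ has distribution $\mathcal N(\mu_s+D_{s,k},S\nu_k)$, where
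$$D_{s,k}=K\sum_{j=0}^k\lambda^je_{s+j},\qquad \nu_k=1-K\sum_{j=0}^k\lambda^{2j}.$$

The record is contaminated as in [3]. We take a stationary measurement sequence from the same dynamics and replace each measurement, independently with a probability in $(0,1)$, by a draw from $\mathcal N(0,\sigma^2)$. Let $I$ be the set of replaced times.

### 2.2. Particle filters

At time $t$, the *particle filter with rejection control* (PF-RC) [3] repeatedly resamples and propagates a particle. It accepts the result $x$ with probability $\chi_t(x)=\min(1,g_t(x)/c_t)$ and gives it the weight $\max(g_t(x),c_t)$. Let $P_t$ be the number of propagations needed for $N_t+1$ acceptances, where $N_t\ge2$. The first $N_t$ accepted particles are kept, and
$$\widehat Z_t=\prod_{s=1}^t\frac{\sum_{n=1}^{N_s}w_s^{(n)}}{P_s-1}.$$
The choice $c_t=0$ gives the *bootstrap particle filter* (BPF).

The numbers $N_t$ may depend on the whole record, and equal a common $N$ unless stated otherwise. The threshold $c_t$ may depend on the record and on everything generated before step $t$. Such thresholds preserve unbiasedness.

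We call a sequence of filters, one for each $T$, *accurate* if
$$\max_{t\le T}\,|\widehat Z_t/Z_t-1|\to0$$
in probability, over the record and the run. The *cost exponent* of a class of filters is the infimum of the $\gamma$ for which some accurate sequence in the class has $\Pr(\sum_tP_t\le T^\gamma)\to1$.

## 3. COST EXPONENTS

Let $\bar D_{s,k}$ be the stationary version of $D_{s,k}$, computed from the infinite past. Define
$$\beta_k=\sup_I\operatorname{var}(\bar D_{0,k}\mid I)/S,\qquad \beta=\sup_k\beta_k,\qquad \rho=\sup_k(\beta_k+\nu_k).$$
Both $\beta_k$ and $\nu_k$ converge as $k\to\infty$, and we allow $k=\infty$. For $0<\kappa\le1$, let $\alpha_k(\kappa)$ be the positive root of
$$x^2=\kappa\,[(\beta_k+\nu_k-1)x+\beta_k],$$
and put $\alpha(\kappa)=\sup_k\alpha_k(\kappa)$.

**Theorem 1.**

*(a) The cost exponent of the BPF is $1+\max(1,\alpha(1))$.*

*(b) The cost exponent of the BPF with varying $N_t$ is $\max(2,\rho)$. Accuracy requires $\max_tN_t\ge T^{\beta-o(1)}$.*

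*(c) The cost exponent of the PF-RC lies between $\max(2,\beta)$ and $\max(2,\rho,1+\alpha(a\lambda))$. The upper bound is achieved with thresholds fixed before the run and $N=\lceil T^{\max(1,\alpha(a\lambda))+\delta}\rceil$, where $\delta>0$ is arbitrarily small.*

*(d) If $c_t=c>0$ for all $t$ and $T$, the cost exponent is at least $1+\max(1,\beta_0/K)$. Equality holds if $\alpha(a\lambda)\le1$.*

*Proof.* See Appendices A–C. ∎

The exponents do not depend on the frequency of outliers. By (a), $T^{1+o(1)}$ particles suffice for the BPF exactly when $2\beta_k+\nu_k\le2$ for all $k$.

If $a\lambda\le1/3$, the upper bound in (c) equals $\max(2,\rho)$, because $x=\max(1,\rho-1)$ satisfies $(\beta_k+\nu_k-1)x+\beta_k\le3x^2$. Rejection control then matches the best allocation of particles over time, and the two bounds in (c) differ by at most $1-K$.

The thresholds in (c) are explicit. Choose $\theta\in(0,1]$ with $1+1/\theta$ slightly above $\max(2,\rho)$, and define $c_t$ by
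$$\int\eta_t\chi_t\,dx=\frac{N}{N+T^{1/\theta+\delta}J_t},\qquad J_t=\max_{k\le T-t}\exp\frac{\theta D_{t,k}^2}{2S(1+\theta-\theta\nu_k)}.\tag{1}$$
Up to constants, $J_t$ is the largest $L^{1+\theta}(\eta_t)$ norm of a smoothing density divided by $\eta_t$. The case $\theta=1$ corresponds to the Neyman allocation used in [11]. When $\rho>2$, our rule uses a lower moment.

Particle marginal Metropolis–Hastings uses only the last estimate $\widehat Z_T$, so we also give a lower bound for that estimate alone.

**Theorem 2.** *If the BPF uses $N\le T^{\alpha_\infty(1-a\lambda)-\delta}$ particles for some $\delta>0$, then $\widehat Z_T/Z_T\to0$ in probability.*

*Proof.* See Appendix C. ∎

## 4. EXAMPLE

The experiment in [3] has $a=0.8$, $q=0.25$, $r=0.1$ and $\sigma^2=1$. For these values we can close the gap in Theorem 1(c).

**Theorem 3.** *For these parameters the cost exponent of the PF-RC equals $\rho$. The exponents, rounded to three decimals, are those in Table 1.*

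*Proof.* See Appendix D. ∎

**Table 1.** Exponents of $T$ that are necessary and sufficient for accuracy.

| Filter | Propagations | Particles $N$ |
|---|---|---|
| BPF | 3.813 | 2.813 |
| PF-RC, constant threshold | 4.510 | 1 |
| PF-RC, best thresholds | 2.879 | 1 |

A BPF with varying $N_t$ also reaches the exponent $2.879$, but at some step it needs more than $T^{2.62}$ particles.

The advantage of rejection control remains if only $\widehat Z_T$ matters. Here $\alpha_\infty(1-a\lambda)>2.13$. Hence a BPF with $T^{3.13}$ propagations has $\widehat Z_T/Z_T\to0$, while a PF-RC with $T^{2.88}$ propagations has $\widehat Z_T/Z_T\to1$.

## 5. DISCUSSION AND CONCLUSION

Outliers can make the necessary number of bootstrap particles grow faster than $T^2$, even in a stable scalar model. In the example, rejection control restores nearly linear growth and saves a factor $T^{0.93}$ in propagations. The thresholds matter: a constant one spends so much on the largest outlier that it eventually loses to the BPF. This does not conflict with [3], where the record is fixed and the thresholds are very small.

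The rule (1) uses Kalman quantities, so it is a benchmark for tuning rather than a method for general models. We have not closed the gap in Theorem 1(c) for all parameters. We have also not found the exact exponents for $\widehat Z_T$ alone, or for a single threshold tuned to $T$.

## APPENDIX A. PRELIMINARIES

Put $\Lambda=\sqrt{2\log T}$, $\ell_t=Z_t/Z_{t-1}$, $G_t=g_t/\ell_t$ and $A_t=\widehat Z_t/Z_t$, with $A_0=1$. Let $\Gamma_t$ be the weighted particle measure scaled to have mass $A_t$, and let $f$ be the transition operator. Let $\mathcal F_t$ be the history of the run, $p_t$ the acceptance probability given $\mathcal F_{t-1}$, and $u_t=N_t/p_t$. Constants $C$ do not depend on $T$.

**Lemma 1.** *Given the record and $\mathcal F_{t-1}$, the accepted particles are independent with law*
$$\omega_t(\varphi)=\Gamma_{t-1}(f(\chi_t\varphi))/(A_{t-1}p_t).$$
*They are independent of $U_t=u_t/(P_t-1)$, which has mean one and variance at most $1/(N_t-1)$. Moreover,*
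$$\Gamma_t(\varphi)=\frac{U_t}{N_t}\sum_nA_{t-1}p_t\frac{G_t\varphi}{\chi_t}(x_t^{(n)}),\qquad \mathbb E[\Gamma_t(\varphi)|\mathcal F_{t-1}]=\Gamma_{t-1}(f(G_t\varphi)).\tag{2}$$
*Hence $\mathbb E\Gamma_t=\hat\eta_t$. The same holds for functions of ancestral paths.*

*Proof.* This is the argument of [3]. In rejection sampling, the accepted values are independent of the number of trials. The negative binomial law gives $\mathbb E[N_t/(P_t-1)]=p_t$ and
$$\mathbb E\frac{N_t(N_t-1)}{(P_t-1)(P_t-2)}=p_t^2,$$
which yield the claims on $U_t$. Finally, $\max(g_t,c_t)=g_t/\chi_t$. ∎

**Lemma 2.** *For each $\varepsilon>0$, the following hold with probability tending to one.*

*(i) $\max_{t\le T}|y_t|\le C\Lambda$.*

*(ii) For a given convergent sequence $\vartheta_k\ge0$ with $\sup_k\vartheta_k\beta_k<1$,*
$$\sum_{s\le T}\max_{k\le T-s}\exp(\vartheta_kD_{s,k}^2/2S)\le T^{1+\varepsilon}.$$

*(iii) For given $k<\infty$ and $z\in(\varepsilon,1)$, put $d=\Lambda\sqrt{S\beta_k(1-z)}$. There are $\lceil T^{z-\varepsilon}\rceil$ times $s$ with $D_{s,k}\in[d,d+3]$, at distance at least $\log^2T$ from each other and from $0$ and $T$. We call them marked.*

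*Proof.* Given $I$, all variables are centered Gaussian with bounded variances. This gives (i).

For (ii), restricting to $k\le L$ changes each maximum by a factor at most $T^{\varepsilon/2}$ if $L$ is a large constant, by (i). Replacing $D$ by $\bar D$ costs a factor $T^{o(1)}$, since their difference is $O(\lambda^s)$ with an almost surely finite constant. The remaining terms have bounded means, and Markov's inequality applies.

For (iii), the coefficients of the measurements in $\bar D_{s,k}$ are summable. Thus some finite pattern of outliers around $s$, which has positive probability, makes the conditional variance arbitrarily close to $S\beta_k$. Consider multiples $s$ of $\lceil\log^2T\rceil$, and for each set to zero all Gaussian noises preceding $s-\frac12\log^2T$. With high probability this changes every $D_{s,k}$ by $o(1)$. The modified variables are independent, and each lies in $[d+1,d+2]$ with probability at least $T^{z-1-\varepsilon/2}$. Binomial concentration finishes the proof. ∎

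From now on we condition on a record with these properties.

For a function $\varphi\ge0$ with $\hat\eta_t(\varphi)=1$, put $H_t=\varphi$ and $H_{s-1}=f(G_sH_s)$. Then $\pi_s=\hat\eta_sH_s$ is a probability density, and $M_s=\Gamma_s(H_s)$, $s\le t$, is a martingale with mean one. We call $(t,\varphi)$ a *test*.

For the test $(t,1)$ we have $M_t=A_t$, and $\pi_s$ is the smoothing density with mean $m_s=\mu_s+D_{s,t-s}$. In this case we write $R_s=G_sH_s=\pi_s/\eta_s$.

## APPENDIX B. UPPER BOUNDS

Let the thresholds be fixed. Put $\bar p_s=\eta_s(\chi_s)$ and $\bar\omega_s=\eta_s\chi_s/\bar p_s$, with $\bar\omega_0=\hat\eta_0$. We use the $2T$ tests $(t,1)$ and $(t-1,f\chi_t/\bar p_t)$, for $1\le t\le T$. Their final values are $A_t$ and $B_t=A_{t-1}p_t/\bar p_t$.

Let $\pi_s^*$ be the pointwise maximum of $\pi_s$ over the tests ending at or after $s$. Put $W_s=\pi_s^*/\bar\omega_s$ and
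$$\Delta=\sum_{s=0}^T\int\pi_s^*\min(1,W_s/N_s)\,dx.$$

**Lemma 3.** *If $\Delta\log T\to0$, the filter is accurate. With probability tending to one, it uses at most $\Lambda\sum_sN_s/\bar p_s$ propagations.*

*Proof.* For martingale differences $d_i$ in $\mathbb R^n$, Nemirovski's inequality (see [13]) states that
$$\mathbb E\Big\|\sum_id_i\Big\|_\infty^2\le C\log(2n)\sum_i\mathbb E\|d_i\|_\infty^2 .$$
Put $\Phi(x)=\min(x,x^2)$ and $E=\sum_i\mathbb E\Phi(\|d_i\|_\infty)$. Split $d_i$ according to whether $\|d_i\|_\infty\le1$, and recenter both parts. Apply the inequality to the small parts and the triangle inequality to the large parts. This gives
$$\mathbb E\Big\|\sum_id_i\Big\|_\infty\le C\big(\sqrt{E\log(2n)}+E\big).\tag{3}$$

Apply (3) to the vector of test martingales, started at one and each frozen at its final time. Within step $s$, reveal the accepted particles one by one, and then $U_s$. Stop as soon as a coordinate leaves $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/2$.

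By (2), the increment due to a particle $x$ has norm at most $B_s(W_s(x)+\omega_s(W_s))/N_s$. Before stopping $B_s\le2$ (set $B_0=U_0=1$). The function $\Phi$ is comparable to a convex function and satisfies $\Phi(2x)\le4\Phi(x)$. So these increments contribute to $E$ at most
$$C\,\mathbb E\big[B_s\omega_s(W_s\min(1,W_s/N_s))\big]=C\int\pi_s^*\min(1,W_s/N_s)\,dx,$$
because $\mathbb E[B_s\omega_s]=\bar\omega_s$. The increment due to $U_s$ contributes at most $C/N_s$. This obeys the same bound by Jensen's inequality, as $\bar\omega_s(W_s)\ge1$.

Thus $E\le C\Delta$, and by (3) the probability of stopping tends to zero. Before stopping, $p_s\ge\bar p_s/3$. Markov's inequality gives the bound on the cost. ∎

**Lemma 4.** *For $\theta\in(0,1]$, uniformly in $s$ and the thresholds,*
$$\int(\pi_s^*)^{1+\theta}\eta_s^{-\theta}\le T^{o(1)}J_s^{1+\theta},\qquad \int(\pi_s^*)^{1+\theta}\hat\eta_s^{-\theta}\le T^{o(1)}\hat J_s^{1+\theta},$$
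*where $J_s$ is as in (1), $\hat J_T=1$, and otherwise*
$$\hat J_s=\max_{k<T-s}\exp\frac{\theta a\lambda D_{s+1,k}^2}{2S(1+\theta a\lambda(1-\nu_k))}.$$

*Proof.* We first dominate the acceptance tests by Gaussian ones. Let $c_t>0$, and let $x^*$ maximize the concave function $\log\eta_t+\min(0,\log(g_t/c_t))$. The subgradient condition gives $b\in[0,1]$ such that $x^*$ also maximizes $\eta_t(g_t/c_t)^b$, with the same maximum value. The function $\log(\eta_t\chi_t)$ has slope $O(\Lambda)$ within distance one of $x^*$, so $\bar p_t\ge T^{-o(1)}\eta_t((g_t/c_t)^b)$. Since $\chi_t\le(g_t/c_t)^b$,
$$\chi_t/\bar p_t\le T^{o(1)}g_t^b/\eta_t(g_t^b).$$

The factor $g_t^b$ is a measurement with variance $r/b$. Consequently, every $\pi_s$ is at most $T^{o(1)}$ times a Gaussian density whose mean–variance pair is a convex combination of those of two consecutive smoothing densities.

For $\pi=\mathcal N(\mu_s+D,S\nu)$, the function $\pi^{1+\theta}\eta_s^{-\theta}$ is a Gaussian curve with center $O(\Lambda)$, bounded width, and height at most
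$$C\exp\frac{\theta(1+\theta)D^2}{2S(1+\theta-\theta\nu)}.$$
The exponent is jointly convex in $(D,\nu)$, so the height is at most $CJ_s^{1+\theta}$. The maximum of all these curves therefore has integral at most $C\Lambda J_s^{1+\theta}$.

The second bound follows in the same way. Relative to $\hat\eta_s$, the smoothing density given $y_{1:s+1+k}$ has mean shifted by $\lambda D_{s+1,k}$ and variance multiplied by $1-a\lambda(1-\nu_k)$. Also $\lambda^2/(1-K)=a\lambda$. ∎

*Proof of the upper bounds in Theorem 1.* Rearranging the condition in Lemma 2(ii) shows that each of the following sums is at most $T^{1+o(1)}$:

- $\sum_sJ_s^{1+\theta}$, if $1/\theta>\alpha(1)$;
- $\sum_sJ_s$, if $1+1/\theta>\rho$;
- $\sum_s\hat J_s^{1+\theta}$, if $1/\theta>\alpha(a\lambda)$.

We use $\min(1,x)\le x^\theta$ and Lemma 4. The term $s=0$ of $\Delta$ is at most $T^{o(1)}/N_0$, since $\sup_k|D_{1,k}|$ is finite. We always take $N_0\ge T$.

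(a) Here $\bar\omega_s=\eta_s$. The other terms of $\Delta$ sum to at most $T^{o(1)}N^{-\theta}\sum_sJ_s^{1+\theta}$. Take $N=\lceil T^{1/\theta+\delta}\rceil$ and let $1/\theta$ approach $\max(1,\alpha(1))$ from above.

(b) Take $N_s=\lceil T^{1/\theta+\delta}J_s\rceil$ with $\theta$ as in (1). The other terms of $\Delta$ sum to at most $T^{-1-\theta\delta+o(1)}\sum_sJ_s$. The cost is at most $T^{1+1/\theta+\delta+o(1)}$.

(c) Equation (1) has a solution, because $\bar p_s$ decreases continuously from one to zero as $c_s$ grows. Since $c_s\bar p_s\le\ell_s$,
$$W_s\le\max(\bar p_s\pi_s^*/\eta_s,\ \pi_s^*/\hat\eta_s).\tag{4}$$
We bound the two resulting parts of $\Delta$ separately. The first is handled as in (b), since $N/\bar p_s\ge T^{1/\theta+\delta}J_s$. The second is handled as in (a), with $\hat J_s$ and its own value of $\theta$. The cost is at most $T^{o(1)}(TN+T^{1+1/\theta+\delta})$.

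(d) Now $\bar p_s$ is comparable to $\ell_s$, so (4) gives $W_s\le C\pi_s^*/\hat\eta_s$. If $\alpha(a\lambda)\le1$, then $N=\lceil T^{1+\delta}\rceil$ suffices. We have $\ell_s^{-1}=C\exp(D_{s,0}^2/2SK)$. For $0<b<\min(1,K/\beta_0)$, Lemma 2(ii) gives
$$\sum_s\ell_s^{-1}\le\Big(\sum_s\ell_s^{-b}\Big)^{1/b}\le T^{1/b+o(1)}.$$
Lemma 3 then gives the stated cost. ∎

## APPENDIX C. LOWER BOUNDS

Let $\tau$ be the first time at which $A_t\notin[1/2,2]$. We identify three causes of failure: accumulated small errors, a missed smoothing distribution, and a rare particle with excessive weight.

**Lemma 5.** *For all thresholds, $\mathbb E\sqrt{A_T}\le\exp(-C^{-1}\sum_{t=1}^{T-1}1/N_t)$.*

*Proof.* Use the test $(T,1)$ and condition on $\mathcal F_{t-1}$, where $t<T$. By (2), $M_t/M_{t-1}=U_t\bar X$. Here $\bar X$ is independent of $U_t$ and averages $N_t$ independent copies of a mean-one variable $X\propto\max(g_t,c_t)H_t$.

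For any $Y\ge0$ with mean one, Cauchy–Schwarz gives $\mathbb E\sqrt Y\le1-(\mathbb E|Y-1|)^2/8$. It is thus enough to show that $U_t$ or $\bar X$ has mean absolute deviation at least $1/(C\sqrt{N_t})$.

If $p_t\ge1/2$, the density $\omega_t$ is at most $2(2\pi q)^{-1/2}$. On each of at most three intervals, $\log X$ is quadratic with second derivative at most $-a^2/(q+r)$. Hence $\Pr(|\log X|\le\varepsilon)\le C\sqrt\varepsilon$, and $\mathbb E|X-1|\ge1/C$. Symmetrization and Khinchin's inequality give the claim for $\bar X$.

If $p_t<1/2$, the event $|U_t-1|\le1/(12\sqrt{N_t})$ allows at most $\sqrt{N_t}/(4p_t)+1$ values $n$ of $P_t-1$. All satisfy $n\ge4N_t/3$. By Stirling's bound, each has probability at most
$$p_t\sqrt{n/(2\pi N_t(n-N_t))}\le p_t/\sqrt{N_t}.$$
The event therefore has probability at most $3/4$, which gives the claim for $U_t$. ∎

By Cauchy–Schwarz, all cost exponents are at least two. A constant $N$ must be at least $T^{1-o(1)}$.

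**Lemma 6.** *For $\varepsilon>0$, uniformly in $s\le t\le T$ and the thresholds,*
$$\Pr\big(\tau>t,\ u_s\le T^{-\varepsilon}\exp(D_{s,t-s}^2/2S)\big)\to0.$$

*Proof.* Use the test $(t,1)$ and let $\mathcal B=[m_s-\sqrt\Lambda,m_s+\sqrt\Lambda]$. Given $\mathcal F_{s-1}$, the expected number of kept particles in $\mathcal B$ is at most $u_s\Gamma_{s-1}(f1_{\mathcal B})/A_{s-1}$. Moreover,
$$\mathbb E\Gamma_{s-1}(f1_{\mathcal B})=\eta_s(\mathcal B)\le T^{o(1)}\exp(-D_{s,t-s}^2/2S).$$
So the stated event occurs together with a particle in $\mathcal B$ with probability $o(1)$. The contribution to $A_t$ of paths that avoid $\mathcal B$ at time $s$ has mean $\pi_s(\mathcal B^c)=o(1)$. ∎

**Tubes.** Put
$$\psi_k(z)=\big(\sqrt{\beta_k(1-z)}+\sqrt{\nu_kz}\big)^2.$$
Both $\psi_k(z)$ and $\psi_k(z)-z$ are quadratic forms in the unit vector $(\sqrt{1-z},\sqrt z)$. Their largest eigenvalues give
$$\max_z\psi_k(z)=\beta_k+\nu_k,\qquad\max_z(\psi_k(z)-z)=\alpha_k(1),\tag{5}$$
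with maximizers in $(0,1)$.

Fix $k<\infty$, $z\in(0,1)$ and $\delta>0$. Then fix a sufficiently small $\varepsilon$, and then a sufficiently large integer $L$. For a marked time $s$, put $b=s-L$ and $t=s+k$, and use the test $(t,1)$.

For $0\le h\le h^*=\Lambda\sqrt{S\nu_k(z-7\varepsilon)}$, let $\xi^h_{b:t}$ be the mean path given $y_{1:t}$, $x_b=m_b$ and $x_s=m_s+h$. Its *tube* consists of the paths within $\sqrt\Lambda$ of it at each time $b,\dots,t$. All Gaussian densities involved have arguments $O(\Lambda)$, so they vary by factors $T^{o(1)}$ across a tube.

Let $Q_j^h(x)$ be the probability, given $y_{1:t}$ and $x_j=x$, of staying in the tube after time $j$. By Lemma 1,
$$Y_j^h=\Gamma_j\big(H_jQ_j^h\,1\{x_{b:j}\text{ is in the tube}\}\big),\qquad b\le j\le t,$$
is a nonnegative martingale with $Y_t^h\le A_t$.

Call $s$ *usable* if $\Gamma_b(H_b1\{|x_b-m_b|\le\sqrt\Lambda\})\ge1/\Lambda$. The remaining part of $M_b$ has mean $o(1)$. Markov's inequality therefore gives $\Pr(s\text{ is unusable},\ A_t\ge1/2)=o(1)$.

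Put $v_j=\operatorname{var}(x_j|x_b,y_{1:t})$. As $L\to\infty$, $v_s$ tends to $S\nu_k$. For usable $s$ we thus have
$$Y_b^h\ge T^{-o(1)}e^{-h^2/2v_s}\ge T^{-z+6\varepsilon}.\tag{6}$$
Evaluating $\pi_s/\eta_s$ gives, for small $\varepsilon$,
$$R_s(\xi_s^{h^*})\ge T^{\psi_k(z)-z-\delta/4}.\tag{7}$$

**Lemma 7.** *If a BPF has $N_s\le T^{\psi_k(z)-z-\delta/2}$ at half or more of the marked times, then $\Pr(\tau>T)\to0$.*

*Proof.* By Lemma 6 we may assume $N_j\ge T^{-\varepsilon/2}\exp(D_{j,t-j}^2/2S)$ for all $j\le t\le T$. Fix one of the marked times in the statement. The continuous function
$$h\mapsto\max_{b<j\le t}R_j(\xi_j^h)Q_j^h(\xi_j^h)/N_j$$
is below $T^\varepsilon$ at zero and, by (7), above $T^\varepsilon$ at $h^*$. Choose $h$ where it equals $T^\varepsilon$, let $j^*$ attain the maximum, and write $Y=Y^h$.

At a step $j\le\tau$, a particle in the tube contributes $A_{j-1}R_jQ_j^h/N_j\le T^{2\varepsilon}$ to $Y_j$. At step $j^*$ it contributes at least $T^{\varepsilon/2}$. The first bound gives $\operatorname{var}(Y_j|\mathcal F_{j-1})\le T^{2\varepsilon}Y_{j-1}$. For $b\le i\le j\le t$, the Paley–Zygmund inequality then gives, on $\{\tau>i\}$,
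$$\Pr(Y_{j\wedge\tau}\ge Y_i/2\mid\mathcal F_i)\ge C^{-1}\min(1,T^{-2\varepsilon}Y_i).$$

Suppose $s$ is usable and $\tau>b$. Apply this bound from $b$ to $j^*$. On the resulting event, either $\tau\le j^*$ or $Y_{j^*}\ge T^{\varepsilon/2}$. In the latter case apply it again from $j^*$ to $t$. Since $A_t\ge Y_t$, the second event forces $\tau\le t$. With (6) we obtain
$$\Pr(\tau\le t\mid\mathcal F_b)\ge T^{-z+2\varepsilon}.$$

The windows $[b,t]$ are disjoint. On $\{\tau>T\}$, except with probability $o(1)$, at least $T^{z-\varepsilon}/4$ of these times are usable. The probability of passing that many is at most $\exp(-T^\varepsilon/4)$. ∎

*Proof of the lower bounds in Theorem 1.* Lemma 5 supplies the bound two in every case.

(a) If $N\le T^{\alpha(1)-\delta}$, then (5) gives $k$ and $z$ to which Lemma 7 applies.

(b) Suppose $\sum_sN_s\le T^{\rho-\delta}$, and choose $k,z$ with $\psi_k(z)>\rho-\delta/4$. The fraction of marked times that violate the bound in Lemma 7 is at most $T^{\varepsilon-\delta/4}$, so that lemma applies. The bound on $\max_sN_s$ follows from Lemma 6 at a marked time, with $z$ small and $\beta_k$ close to $\beta$.

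(c) At such a time, Lemma 6 also gives $u_s\ge T^{\beta-\delta}$. Now use $P_s-1=u_s/U_s$ and $\mathbb EU_s=1$.

(d) On $\{\tau>T\}$ we have $4\ge A_s/A_{s-1}\ge Nc/((P_s-1)\ell_s)$. By Lemma 2(iii), some $\ell_s$ is at most $T^{-\beta_0/K+\delta}$. By Lemma 5, $N\ge T^{1-\delta}$. ∎

*Proof of Theorem 2.* Put $\kappa=1-a\lambda=q/S$, $\beta'=\kappa\beta_\infty$ and $\nu'=1-\kappa(1-\nu_\infty)$. Given $y_{1:T}$, the noise $x_s-ax_{s-1}$ is Gaussian with mean $\kappa D_{s,T-s}$ and variance at least $q\nu'$.

Define $\psi'$ from $(\beta',\nu')$. As in (5), choose $z$ with $\psi'(z)-z=\alpha_\infty(\kappa)$. Take $\varepsilon'$ small relative to $\delta$, then $\varepsilon$ small relative to $\varepsilon'$, and then $k$ and $L$ large. Call a noise at a marked time *large* if it exceeds $\Lambda\sqrt q\,(\sqrt{\psi'(z)}-\varepsilon')$.

The expected number of large noises drawn by the BPF is at most $2NT^{z-\psi'(z)+C\varepsilon'}=o(1)$.

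Under the posterior, condition further on $x_{s-L}$ and $x_{s+L}$ for every marked $s$. The marked noises become independent, and their variances change arbitrarily little. With probability tending to one, at least half of their means change by less than $\sqrt\Lambda$. Since $D_{s,T-s}=D_{s,k}+O(\lambda^k\Lambda)$, each such noise is large with probability at least $T^{-z+2\varepsilon}$. Thus paths with no large noise have posterior probability $o(1)$.

By Lemma 1, these paths contribute $o(1)$ to $A_T$ in expectation. With probability tending to one, the filter has no other paths. ∎

## APPENDIX D. PROOF OF THEOREM 3

**The constants.** We have $S\approx0.297916$, $K\approx0.748691$ and $\lambda\approx0.201047$. The stationary state variance is $v=q/(1-a^2)\approx0.694444$. In the stationary version,
$$e_0=y_0-aK\sum_{j\ge0}\lambda^jy_{-1-j}.$$

Given $I$, all covariances between measurements are nonnegative. Expand the variance of $\sum_{j\ge0}\lambda^jy_j$ as
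$$\sum_j\lambda^{2j}\Big[\operatorname{var}y_j+2\sum_{i\ge1}\lambda^i\operatorname{cov}(y_j,y_{j+i})\Big].$$
The bracket equals one at an outlier. Otherwise it is at most $r+v(1+a\lambda)/(1-a\lambda)\approx1.0606$. So the variance is largest without outliers, where it equals $V=(v-S)/(aK)^2\approx1.1053$. The same holds with time reversed. Therefore
$$\sup_I\operatorname{var}(e_0|I)=1+v-S\approx1.396528,$$
attained by an outlier after a clean past. This gives $\beta_0\approx2.62761$.

Let $k\ge1$. In $\bar D_{0,k}/K$, the coefficient of $y_j$, $j\ge0$, lies in $[0,\lambda^j]$, and that of $y_0$ is at most $1-aK\lambda$. The coefficient of $y_{-1-j}$ lies in $[-aK\lambda^j/(1-\lambda^2),0]$. The two groups are nonpositively correlated, and $\operatorname{var}(y_0|I)\ge v+r$. So the variance is at most
$$V-\big(1-(1-aK\lambda)^2\big)(v+r)+\frac{v-S}{(1-\lambda^2)^2}<1.357.$$

Hence $\beta_k<\beta_0$. Also $\nu_k<\nu_0=1-K$, so all suprema are attained at $k=0$. We obtain
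$$\rho\approx2.8789,\qquad\alpha(1)\approx2.8130,\qquad\alpha(a\lambda)<1,\qquad\beta_0/K\approx3.5096.$$
The pattern with outliers everywhere gives $\beta_\infty>2.263$. With $\nu_\infty\approx0.2198$, this gives $\alpha_\infty(1-a\lambda)>2.13$.

**Optimality.** It remains to show that $\Pr(\tau>T,\ \sum_sP_s\le T^{\rho-\delta})\to0$ for every PF-RC. By Lemma 5 we may assume $N\ge T^{0.99}$. Use the tubes of Appendix C with $k=0$ and $z=\nu_0/\rho$, so that $t=s$ and $\psi_0(z)=\rho$. We show that the tubes are well populated up to time $s-1$, whatever the thresholds.

For an outlier after a clean past, $\operatorname{cov}(e_{s-i},e_s)=-a^iS$. The regression coefficient of $e_{s-i}$ on $e_s$ is thus at most $0.171$ in absolute value, and the residual has bounded variance. The proof of Lemma 2(iii), with a long finite clean past, therefore lets us require $|e_{s-i}|\le0.18\,e_s$ for $1\le i\le L$ at every marked time.

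For $b<j<s$, put $h_j=\xi_j^h-m_j$. Conditioning on $x_b$ decreases the Kalman smoother gains, whose steady-state value is $\lambda$. So $0\le h_j\le\lambda^{s-j}h$. Also $D_{s,0}\le\Lambda\sqrt{S\beta_0}+3$ and $D_{s,0}+h\le\Lambda\sqrt{S\rho}+3$. Hence
$$\frac{|\xi_j^h-\mu_j|}{\Lambda\sqrt S}\le\lambda\sqrt\rho+\frac{0.18\sqrt{\beta_0}}{1-\lambda}+o(1)<0.71,$$
$$\frac{|\xi_j^h-\mu_j-Ke_j|}{\Lambda\sqrt S}\le\lambda\sqrt\rho+\frac{0.18\lambda\sqrt{\beta_0}}{1-\lambda}+o(1)<0.42.$$
Both $\eta_j(\xi_j^h)$ and $\hat\eta_j(\xi_j^h)$ therefore exceed $T^{-0.71}$.

Factoring the Gaussian path density at time $j$ gives
$$Q_j^h\le T^{o(1)}\exp(h_j^2/2v_j-h^2/2v_s)$$
on the tube. For large $L$ we also have $\pi_j(\xi_j^h)e^{h_j^2/2v_j}\le T^\varepsilon$. Indeed, either $j-b\ge L/2$ and $v_j$ is close to the variance of $\pi_j$, or $h_j\le\lambda^{L/2}h$. With the first inequality of (6), a usable time satisfies
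$$\max(R_j,H_j)\,Q_j^h\le T^{0.72}\,Y_b^h\quad\text{on the tube}.$$

In (2), for any threshold,
$$A_{j-1}p_jG_jH_j/\chi_j\le\max\big(A_{j-1}R_j,\ \Gamma_{j-1}(fG_j)H_j\big).$$
Both $A_{j-1}$ and $\Gamma_{j-1}(fG_j)$ have mean one, so they stay below $\Lambda$ throughout the window with probability $1-o(1)$. While they do, Lemma 1 gives
$$\operatorname{var}(Y_j^h|\mathcal F_{j-1})\le T^{-0.2}Y_b^hY_{j-1}^h+(Y_{j-1}^h)^2/(N-1).$$
Apply Chebyshev's inequality to the martingale stopped before such an excess. For each $h$, the event that $s$ is usable and $Y_{s-1}^h<Y_b^h/2$ has probability $o(1)$.

Take a grid of boundedly many $h\in[0,h^*]$, including the endpoints, on which consecutive values of $R_s(\xi_s^h)$ differ by a factor at most $T^\varepsilon$. Call $s$ *exposed* if $\tau\ge s$ and some grid point satisfies
$$Y_{s-1}^h\ge T^{-z+6\varepsilon}/2,\qquad T^\varepsilon\le R_s(\xi_s^h)/u_s\le T^{2\varepsilon}.$$
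This property is $\mathcal F_{s-1}$-measurable.

Suppose $\tau>T$ and $\sum_sP_s\le T^{\rho-\delta}$. Except with probability $o(1)$, all but a vanishing fraction of the marked times then have the following properties:

- $u_s\le T^{\rho-z-\delta/2}$, by the cost bound and the variance of $U_s$;
- $R_s(\xi_s^0)\le T^\varepsilon u_s$, by Lemma 6;
- $s$ is usable, and $Y_{s-1}^h\ge Y_b^h/2$ on the whole grid.

By (6) and (7), these times are exposed.

At an exposed time, let $\mathcal B$ be the section of the chosen tube at time $s$. Since $Y_{s-1}^h\le\Gamma_{s-1}(f(R_s1_{\mathcal B}))$,
$$u_s\Gamma_{s-1}(f1_{\mathcal B})/A_{s-1}\ge T^{-z+3\varepsilon}.$$
If $c_s\le\inf_{\mathcal B}g_s$, the left side equals $N\omega_s(\mathcal B)$. Some kept particle then has weight at least $\inf_{\mathcal B}g_s$ with probability at least $T^{-z+3\varepsilon}/2$. If $c_s>\inf_{\mathcal B}g_s$, every kept particle has such a weight.

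Independently, $U_s\ge1/2$ with probability at least $1/2$. When both events occur,
$$A_s\ge A_{s-1}U_s\inf_{\mathcal B}R_s/u_s>2.$$
So each exposed time causes failure with conditional probability at least $T^{-z+3\varepsilon}/4$. The probability of passing $T^{z-\varepsilon}/2$ of them is at most $\exp(-T^{2\varepsilon}/8)$, which tends to zero. ∎
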